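# A linearization proof of the Youla characterization of locally exponentially stabilizing $C^1$ state-feedback controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furieri (2026) characterized the $C^1$ dynamic state-feedback controllers that locally exponentially stabilize an equilibrium of a $C^1$ input-affine system with stabilizable linearization. Each is realized by an observer, a linear gain, and locally exponentially stable dynamics driven by the observer error. We give a short proof of both directions under the original hypotheses. Sufficiency follows by evaluating the closed-loop vector field on three coordinate subspaces, which shows that its Jacobian is block triangular. Necessity follows from one substitution in the equations of the given controller. The only stability result needed is Lyapunov's linearization criterion, whose proof is included. No Lyapunov function or cascade theorem enters the argument.

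## 1. Introduction

When a feedback policy is tuned by numerical optimization, it helps to search over a class that contains all stabilizing controllers and no others. For linear plants, the Youla–Kučera parametrization provides such a class (Youla et al., 1976). Nonlinear versions have been developed in state space (Lu, 1995; Imura and Yoshikawa, 1997) and through kernel representations (Fujimoto and Sugie, 2000). They now support the training of neural policies that are stabilizing by design; see Barbara et al. (2025) and the tutorial by Furieri et al. (2026).

Furieri (2026) obtained a version for local exponential stability whose baseline is only a linear gain. His sufficiency proof applies a converse Lyapunov theorem to three subsystems. It then bounds their couplings, absorbs the cross terms by Young's inequality, and tunes two weights in a composite Lyapunov function. This is the only complete proof of the theorem that we know. According to that paper, the earlier asymptotic result of Imura and Yoshikawa (1997) relies on Vidyasagar (1980a). One could also invoke the stability theorem for hierarchical systems of Vidyasagar (1980b), but this moves the converse Lyapunov argument into the citation.

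For a $C^1$ vector field, however, local exponential stability depends only on the Jacobian at the equilibrium. Furieri (2026, Remark 2) uses this classical fact to select the linear gain. Applied to the whole closed loop, it makes all the coupling estimates unnecessary.

### Contributions

> For $C^1$ data, sufficiency in Furieri's theorem is the linear separation principle. The closed-loop eigenvalues at the origin are those of the plant under the linear gain, of the Youla dynamics, and of the observer error.

Compared with Furieri (2026), we (i) replace the Lyapunov construction by three evaluations of the vector field, and (ii) derive the Youla parameter by substitution, which removes the auxiliary differential equation used there to verify it.

The theorem and the error coordinates are taken from that paper. The realization we obtain for necessity is also the one used there, which is modeled on Imura and Yoshikawa (1997). Linearizing a cascade is a standard device; see Welde et al. (2023) for recent results on triangular systems. Our contribution is the shorter argument.

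*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $G'(0)$ is the Jacobian of a map $G$ at the origin. A matrix is Hurwitz if all its eigenvalues have negative real part. An asterisk marks a block whose value is irrelevant.

## 2. Main Result

Let $f:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^{n\times m}$ be $C^1$, with $f(0)=0$. The plant is

$$\dot x=f(x)+g(x)u, \tag{1}$$

and we write $A=f'(0)$ and $B=g(0)$. A system with state $z$ is *locally exponentially stable* (LES) if, for some $c,k,\lambda>0$, every solution with $\|z(0)\|<c$ exists for all $t\ge0$ and satisfies

$$\|z(t)\|\le k e^{-\lambda t}\|z(0)\|. \tag{2}$$

In particular, the origin is then an equilibrium.

**Assumption 1.** Some $C^1$ map $\kappa:\mathbb R^n\to\mathbb R^m$ with $\kappa(0)=0$ makes $\dot x=f(x)+g(x)\kappa(x)$ LES.

We use the following textbook criterion (Khalil, 2002, Corollary 4.3). Appendix B proves it directly, so that no converse Lyapunov theorem enters through the citation.

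**Lemma 2 (Linearization criterion).** *Let $G:\mathbb R^N\to\mathbb R^N$ be $C^1$ with $G(0)=0$. Then $\dot z=G(z)$ is LES if and only if $G'(0)$ is Hurwitz.*

The controllers to be characterized are

$$C:\qquad \dot x_c=f_c(x_c,x),\qquad u=h_c(x_c,x), \tag{3}$$

where $x_c\in\mathbb R^{n_c}$, $n_c\ge0$, and $f_c,h_c$ are $C^1$ and vanish at the origin.

**Theorem 3 (Furieri, 2026).** *Let Assumption 1 hold. Consider policies*

$$Q:\quad\begin{cases}\dot{\hat x}=f(x)-s(x-\hat x)+g(x)u,\\ \dot q=f_q(q,\hat x,x),\\ u=K\hat x+D(x)h_q(q,\hat x,x),\end{cases} \tag{4}$$

*with states $\hat x\in\mathbb R^n$ and $q\in\mathbb R^{n_q}$ and gain $K\in\mathbb R^{m\times n}$. Here $s,f_q,h_q,D$ are $C^1$, and $D(x)\in\mathbb R^{m\times m}$ satisfies $\|D(x)\|\le1$ for all $x$.*

*(Sufficiency) The closed loop of (1) and (4) is LES whenever:*

- *i) $A+BK$ is Hurwitz;*
- *ii) $\dot\zeta=s(\zeta)$ is LES;*
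- *iii) $\dot q=f_q(q,0,0)$ is LES;*
- *iv) $f_q(q,y,y)=f_q(q,0,0)$ and $h_q(q,y,y)=h_q(q,0,0)$ for all $q,y$, and $h_q(0,0,0)=0$.*

*(Necessity) If the closed loop of (1) and a controller $C$ as in (3) is LES, then $C$ is realized by a policy (4) that has $D\equiv I_m$ and satisfies i)–iv).*

We prove realization in the input–output sense. For each initial state of $C$, there is an initial state of $Q$ such that both controllers return the same $u(\cdot)$ for every continuous signal $x(\cdot)$, on the same maximal time interval. This initial state does not depend on $x(0)$, and the signals need not be small. In particular, the two closed loops have the same trajectories $(x,u)$.

The proof is in Appendix A.

**Remark 4 (Hypotheses used).** The proof never uses the bound $\|D(x)\|\le1$, and sufficiency uses iv) only at $q=0$. Affinity in $u$ plays no role either. One may replace $f(x)+g(x)u$ throughout by any $C^1$ map $F(x,u)$ with $F(0,0)=0$, taking $A$ and $B$ to be its partial Jacobians at the origin.

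## 3. Certifying policies with time-varying directions

Furieri's proof also supplies a Lyapunov function, and he notes outside the theorem that $D$ may depend on external signals. Both features can be recovered from the linearization by the usual rescaling of a triangular system. This section is not needed for Theorem 3.

**Proposition 5.** *Assume i)–iv). In (4), replace $D(x)$ by a map $D(t,x)$ that is piecewise continuous in $t$, locally Lipschitz in $x$, and satisfies $\|D(t,x)\|\le1$. Then the closed loop is LES and has a local quadratic Lyapunov function that does not depend on $D$.*

*Proof.* Let $\zeta=x-\hat x$, $A_q=\partial_qf_q(0,0,0)$ and $S=s'(0)$. By i)–iii) and Lemma 2, the matrix $J_0=\operatorname{diag}(A+BK,A_q,S)$ is Hurwitz. Let $P\succ0$ solve $PJ_0+J_0^\top P=-I$.

Compare the values of $f_q$ and $h_q$ at $(q,x-\zeta,x)$ with those at $(q,x,x)$, and apply iv). Near the origin, uniformly in $t$ and $D$, this gives

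$$\begin{aligned}\dot x&=(A+BK)x+o(\|x\|)+O(\|q\|+\|\zeta\|),\\ \dot q&=A_qq+o(\|q\|)+O(\|\zeta\|),\\ \dot\zeta&=S\zeta+o(\|\zeta\|).\end{aligned}$$

For $0<\varepsilon\le1$, the vector $z=(\varepsilon^2x,\varepsilon q,\zeta)$ therefore satisfies

$$\|\dot z-J_0z\|\le L\varepsilon\|z\|+o(\|z\|),$$

with $L$ independent of $\varepsilon$. Fix $\varepsilon$ so that $2\|P\|L\varepsilon\le1/4$. Then $V=z^\top Pz$ satisfies $\dot V\le-\|z\|^2/2\le -V/(2\|P\|)$ near the origin. Small sublevel sets of $V$ are thus invariant, and (2) follows. ∎

## 4. Conclusions

For $C^1$ data, Furieri's characterization rests on two observations. The closed-loop Jacobian under a policy satisfying i)–iv) is block triangular in error coordinates. Conversely, a stabilizing controller with an observer attached is a copy of its own closed loop driven by the observer error. Like the original result, the stability conclusion is local and does not prescribe the size of the region of attraction.

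## Appendix A. Proof of Theorem 3

*(Sufficiency)* Put $\zeta=x-\hat x$. The change of coordinates from $(x,\hat x,q)$ to $(x,q,\zeta)$ is linear and invertible, so it preserves the LES property. The closed-loop vector field becomes the $C^1$ map

$$G(x,q,\zeta)=\begin{bmatrix}f(x)+g(x)\big[K(x-\zeta)+D(x)h_q(q,x-\zeta,x)\big]\\ f_q(q,x-\zeta,x)\\ s(\zeta)\end{bmatrix}.$$

Conditions ii) and iii) give $s(0)=0$ and $f_q(0,0,0)=0$. Condition iv) then gives $f_q(0,x,x)=0$ and $h_q(0,x,x)=0$. Hence

$$G(x,0,0)=\begin{bmatrix}f(x)+g(x)Kx\\0\\0\end{bmatrix},\quad G(0,q,0)=\begin{bmatrix}\ast\\ f_q(q,0,0)\\0\end{bmatrix},\quad G(0,0,\zeta)=\begin{bmatrix}\ast\\ \ast\\ s(\zeta)\end{bmatrix}.$$

Thus $G(0)=0$, and the derivatives of these three maps at zero are the block columns of

$$G'(0)=\begin{bmatrix}A+BK&\ast&\ast\\0&\partial_qf_q(0,0,0)&\ast\\0&0&s'(0)\end{bmatrix}.$$

The first diagonal block is Hurwitz by i). The other two are Hurwitz by iii), ii) and Lemma 2. So $G'(0)$ is Hurwitz, and the closed loop is LES by Lemma 2.

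*(Necessity)* Take $K=\kappa'(0)$, $s(\zeta)=-\zeta$ and $D\equiv I_m$. The Jacobian of $f+g\kappa$ at zero is $A+BK$, so i) holds by Assumption 1 and Lemma 2. Condition ii) is clear. Denote the LES vector field of the loop with $C$ by

$$F_C(x,x_c)=\big(f(x)+g(x)h_c(x_c,x),\ f_c(x_c,x)\big).$$

Feed any continuous signal $x(\cdot)$ to $C$, and let $(x_c,u)$ be the response. With this $u$, let $\hat x$ solve the first line of (4) from any initial value $\hat x_0$. That equation is linear in $\hat x$, so $\hat x$ exists as long as $x_c$ does. Put $w=(w_1,w_2)=(\hat x,x_c)$ and $\zeta=x-\hat x$. Substituting $x=w_1+\zeta$ gives

$$\begin{aligned}\dot w&=F_C(w_1+\zeta,w_2)+(\zeta,0)&&=:\Phi(w,\zeta),\\ u-K\hat x&=h_c(w_2,w_1+\zeta)-Kw_1&&=:\Psi(w,\zeta).\end{aligned}\tag{A.1}$$

We take these equations as the Youla parameter. That is, we set $n_q=n+n_c$ and define the $C^1$ maps

$$f_q(q,\hat x,x)=\Phi(q,x-\hat x),\qquad h_q(q,\hat x,x)=\Psi(q,x-\hat x).$$

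Condition iii) holds because $\Phi(\cdot,0)=F_C$. Condition iv) holds because $x$ and $\hat x$ enter only through their difference, and $\Psi(0,0)=0$.

By (A.1), the pair $(\hat x,q)=(\hat x,w)$ solves (4) with output $u$. Solutions of (4) are unique because its data are $C^1$. So this is the response of $Q$ from $\hat x(0)=\hat x_0$ and $q(0)=(\hat x_0,x_c(0))$. It has the same maximal interval as the response of $C$, since it contains $x_c$ as a component. Hence $Q$ realizes $C$. ∎

## Appendix B. Proof of Lemma 2

This is the classical argument through the time-$T$ map. Let $J=G'(0)$, and let $\varphi_t(z)$ be the flow of $G$. We use differentiable dependence on initial conditions: the flow of a $C^1$ field is $C^1$ on an open set of pairs $(t,z)$, and its derivative in $z$ solves the variational equation (Hartman, 1964, Chapter V, Theorem 3.1). At the equilibrium, this gives $\varphi_t(0)=0$ and $\varphi_t'(0)=e^{tJ}$.

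If (2) holds, then for all $z$ and all $t\ge0$,

$$\|e^{tJ}z\|=\lim_{\varepsilon\downarrow0}\frac{\|\varphi_t(\varepsilon z)\|}{\varepsilon}\le ke^{-\lambda t}\|z\|.$$

So $J$ is Hurwitz.

Conversely, let $J$ be Hurwitz, and fix $T>0$ with $\|e^{TJ}\|<1/2$. For a small closed ball $U$ centered at the origin, the flow is defined on $[0,T]\times U$. By continuity, after shrinking $U$, we have $\|\varphi_T'(z)\|\le1/2$ and $\|\varphi_t'(z)\|\le M$ there, for some $M$. The mean value inequality gives

$$\|\varphi_T(z)\|\le\tfrac12\|z\|,\qquad \|\varphi_t(z)\|\le M\|z\|\qquad(z\in U,\ 0\le t\le T).$$

Thus $\varphi_T$ maps $U$ into itself. By iteration, solutions starting in $U$ exist for all $t\ge0$ and satisfy

$$\|\varphi_t(z)\|\le M\,2^{-\lfloor t/T\rfloor}\|z\|\le2M\,2^{-t/T}\|z\|,$$

which is (2). ∎
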